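# Mutual Consensus for Vector Opinions and the Size of its Minimum Cost Consensus Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutual consensus requires every two opinions in a group to be within a distance $\delta$. For $n$ scalar opinions, García-Zamora, Dutta and Martínez reduced the associated Minimum Cost Consensus (MCC) model from $O(n^2)$ to $O(n)$ constraints. This paper studies how far that reduction extends to opinions in $[0,1]^m$, for models that are fixed before the opinions are known and may use any auxiliary variables. Under the normalized Manhattan distance, we prove that the smallest linear model has $\Theta(\min\{n2^m,n^2m\})$ inequalities in the worst case over $\delta$. Under the Euclidean distance, second-order cone models need size $\Omega(n^2)$ already for $m=3$. Finally, we consider linear models that may exceed the Manhattan threshold by a factor $\rho$. The classical MCC model attains $\rho=2$ with $O(nm)$ inequalities. We show that every fixed $\rho<2$ requires $\Omega(n^2)$ inequalities when $\delta\le 1/8$ and $m\ge C_\rho\log n$. All the bounds are unconditional.

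## 1. Introduction

In Group Decision Making (GDM), several decision-makers (DMs) assess some alternatives and then revise their opinions until they agree closely enough. Minimum Cost Consensus (MCC) models compute the cheapest revision by mathematical programming (Ben-Arieh and Easton, 2007; Zhang et al., 2011). In large-scale problems, the usefulness of a consensus measure therefore depends on how many constraints are needed to impose it.

García-Zamora et al. (2025) proposed *mutual consensus*, the largest disagreement between two DMs, as a non-compensatory consensus measure. Its definition involves all pairs of DMs. For scalar opinions, however, they showed that $O(n)$ constraints suffice once the initial opinions have been sorted. They also enclosed the classical MCC region between two mutual consensus regions whose thresholds differ by a factor of at most 2. These two facts support their algorithm for large groups.

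In many applications, an opinion is a vector of $m$ assessments, such as a fuzzy preference relation (Labella et al., 2020; Rodríguez et al., 2021). If mutual consensus is imposed on each assessment separately, the problem splits into $m$ scalar ones. If the disagreement between two DMs is averaged over the assessments, it does not split. We ask whether the pairwise constraints can still be avoided, exactly or approximately. Unless stated otherwise, a model is fixed before the opinions are known.

We first determine the size of the best exact linear model. In the worst case over the threshold $\delta$, it is $\Theta(\min\{n2^m,n^2m\})$. For every fixed $\delta\in(0,1)$, size $O(n)$ is possible only for bounded $m$, and the plain pairwise model has optimal order once $m\ge 2\log_2 n/(1-\delta)$. For $m$ a large enough multiple of $\log n$, a quadratic bound holds even if the model is chosen after sorting each assessment. With the Euclidean distance, three assessments already force second-order cone models of quadratic size.

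We then show that the factor 2 is a barrier. The classical MCC model enforces mutual consensus up to this factor with $O(nm)$ inequalities. For any fixed factor $\rho<2$, every linear model needs $\Omega(n^2)$ inequalities, provided that $\delta\le1/8$ and $m\ge C_\rho\log n$. If also $\delta\le(\ln n)/m$, it needs $\Omega(n^2m/\log n)$, which is within a logarithmic factor of the exact pairwise model.

Section 2 collects the background and the related work. Section 3 defines the vector model and gives two formulations of it. Section 4 proves the lower bounds for exact models, and Section 5 treats approximate models. Section 6 contains examples, and Section 7 closes with open questions.

## 2. Preliminaries

This section recalls the scalar models and the tools used to measure the size of a formulation.

**Definition 1** (Zhang et al., 2011; García-Zamora et al., 2025). Consider opinions $o\in[0,1]^n$, costs $c_i>0$ and an averaging operator $\Phi$. The MCC model minimizes $\sum_i c_i|x_i-o_i|$ over
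$$\mathcal R^\Phi_\varepsilon=\{x\in[0,1]^n:\ |x_i-\Phi(x)|\le\varepsilon\ \ \forall i\}.$$
The Minimum Cost with Mutual Consensus (MCMC) model minimizes the same cost over
$$\mathcal R_\delta=\{x\in[0,1]^n:\ |x_i-x_j|\le\delta\ \ \forall i,j\}.$$

The reduction of MCMC to $O(n)$ constraints is Theorem 1 of García-Zamora et al. (2025). Their Proposition 1 and Theorem 7 give $\mathcal R_\varepsilon\subseteq\mathcal R_\varepsilon^\Phi\subseteq\mathcal R_{2\varepsilon}$ for Ordered Weighted Averaging operators, and their Corollary 1 turns such inclusions into bounds on the cost. Consensus regions were studied as polytopes by García-Zamora et al. (2023). Counting facets does not bound the size of a model, since auxiliary variables may save many inequalities. The appropriate notion is the following.

**Definition 2** (Yannakakis, 1991; Gouveia et al., 2013). A *linear model* of a set $P$ is a system of linear equations and inequalities, in $x$ and auxiliary variables $z$, whose solution set projects onto $P$. Its *size* is the number of inequalities. The least size is the *extension complexity* $\operatorname{xc}(P)$. In a *conic model*, the inequalities are replaced by *blocks* $\beta_t(x,z)\in\mathcal K_t$, where $\beta_t$ is affine and $\mathcal K_t$ is a closed convex cone.

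Suppose that $P\neq\emptyset$ has a linear model of size $K$. Choose auxiliary values for each $x\in P$, and let $\beta_t(x)\ge0$ be the resulting slack of the $t$-th inequality. By Farkas' lemma, every affine function $f$ that is nonnegative on $P$ satisfies
$$f(x)=\alpha_0+\sum_{t=1}^K\alpha_t\beta_t(x)\qquad\forall x\in P\tag{1}$$
for some $\alpha_0,\dots,\alpha_K\ge0$.

**Definition 3.** A *fooling set* for $P$ is a finite family of pairs $(f_u,x^u)_{u\in U}$, where $x^u\in P$ and $f_u$ is affine with $\min_Pf_u=0$, such that
$$f_u(x^u)>0\qquad\text{and}\qquad f_u(x^v)f_v(x^u)=0\quad\text{for }u\ne v.$$

The next lemma is standard for linear models (Fiorini et al., 2013). Its conic form combines the factorization of Gouveia et al. (2013) with the rank argument of Dietzfelbinger et al. (1996).

**Lemma 1.** *If $P$ has a fooling set indexed by $U$, then every conic model of $P$ whose cones have dimension at most $\ell$ has at least $|U|/\ell^2$ blocks. In particular, $\operatorname{xc}(P)\ge|U|$.*

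*Proof.* Let $Q$ be the solution set of the model. Restrict the variables to the affine hull of $Q$, and replace each $\mathcal K_t$ by its smallest face containing $\beta_t(Q)$. This leaves $Q$ unchanged. A relative interior point of $Q$ is now mapped into the relative interior of every cone, so conic duality applies. Since $\min_P f_u=0$, it gives $f_u=\sum_t\langle\alpha_{u,t},\beta_t\rangle$ on $Q$, with $\alpha_{u,t}$ in the dual of the $t$-th cone.

Thus the matrix $(f_u(x^v))_{u,v}$ is a sum of nonnegative matrices $M_t$ of rank at most $\ell$. The sets $U_t=\{u:M_t(u,u)>0\}$ cover $U$. On $U_t\times U_t$, the entrywise product of $M_t$ and its transpose is diagonal and nonsingular, and it has rank at most $\ell^2$. Hence $|U_t|\le\ell^2$. ∎

Geometrically, mutual consensus bounds the diameter of $n$ points. The closest lower bounds we know concern the time needed to compute a diameter. Under the Strong Exponential Time Hypothesis, the Euclidean problem requires time $n^{2-o(1)}$ in slowly growing dimension (Williams, 2018), and indeed in every efficiently constructible superconstant dimension (Saha et al., 2026). These results are conditional and do not bound the size of a model. We know of no earlier lower bound on the extension complexity of the diameter constraint that is superlinear in $n$.

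## 3. Mutual Consensus for vector opinions and its Minimum Cost Consensus models

From now on, $n\ge2$, $0<\delta<1$, and each opinion lies in $[0,1]^m$. A *profile* is a tuple $x=(x_1,\dots,x_n)\in[0,1]^{n\times m}$. Unless stated otherwise, we use the normalized Manhattan norm $\|u\|=\frac1m\sum_k|u_k|$.

**Definition 4** (Vector MCMC model). Let
$$\kappa(x)=\max_{i,j}\|x_i-x_j\|,\qquad \mathcal R_\delta=\{x\in[0,1]^{n\times m}:\kappa(x)\le\delta\}.$$
Given an initial profile $o$ and costs $c_i>0$, the model minimizes $\xi_c^o(x)=\sum_ic_i\|x_i-o_i\|$ over $\mathcal R_\delta$.

For a nonempty closed set $P$ of profiles, we have
$$\min_{x\in P}\xi_c^o(x)=0\iff o\in P.\tag{2}$$
So $\mathcal R_\delta$ is the only such region that returns the correct cost for every $o$, and the quantity to study is $\operatorname{xc}(\mathcal R_\delta)$.

There are two immediate formulations. The second extends the idea that scalar mutual consensus only involves the range of the opinions. It uses the classical embedding of the Manhattan norm into a maximum norm (Gabow et al., 1984).

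**Proposition 1.** *We have*
$$\operatorname{xc}(\mathcal R_\delta)\le\min\Big\{\tbinom n2(2m+1),\ n2^m\Big\}+2nm\le3\min\{n^2m,\ n2^m\}.$$

*Proof.* The bounds $0\le x_{ik}\le1$ take $2nm$ inequalities. The *pairwise model* adds, for $i<j$,
$$-z_{ijk}\le x_{ik}-x_{jk}\le z_{ijk}\quad\forall k,\qquad \sum_kz_{ijk}\le\delta m.$$
The *range model* instead adds, for each $s\in\{-1,1\}^m$, a variable $h_s$ and the constraints
$$\sum_ks_kx_{ik}\le h_s\quad\forall i,\qquad h_s+h_{-s}=\delta m.$$
It is correct because $m\|u\|=\max_s\sum_ks_ku_k$. The last inequality of the statement follows from $2m\le2^m$ and $n\ge2$. ∎

## 4. Some lower bounds for exact models

In this section, we show that the better of these two formulations has optimal order in the worst case. We call the first $n-N$ DMs *followers* and the last $N$ *anchors*. In each profile of the construction, one anchor makes a concession and some followers use the room that it creates.

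**Lemma 2.** *Let $\mathcal R_\delta$ be defined by any norm, and let $1\le N<n$. Fix points $p,y_1,\dots,y_N$ and a finite set $S$. For each $s\in S$, suppose that there are an index $a(s)\in\{1,\dots,N\}$, a linear functional $\phi_s\le\|\cdot\|$ and points $p_s,y'_s$ such that:*

1. *the points $p$, $p_s$, $y'_s$ and $y_b$ for $b\ne a(s)$ lie in $[0,1]^m$ and are pairwise within distance $\delta$;*
2. *$\phi_s(p-y_{a(s)})=\phi_s(p_s-y'_s)=\delta>\phi_s(p-y'_s)$;*
3. *$\phi_{s'}(p-y'_s)=\delta$ whenever $s'\ne s$ and $a(s')=a(s)$.*

*Then $\mathcal R_\delta$ has a fooling set with $(n-N)|S|$ pairs.*

*Proof.* For $0\le i\le n-N$ and $s\in S$, define a profile $x^{i,s}$ as follows. Anchor $a(s)$ is at $y'_s$, and every other anchor $b$ is at $y_b$. The followers $j\le i$ are at $p$, and the followers $j>i$ are at $p_s$. By condition 1, $x^{i,s}\in\mathcal R_\delta$.

For $1\le i\le n-N$, the function
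$$f_{i,s}(x)=\delta-\phi_s(x_i-x_{n-N+a(s)})$$
is nonnegative on $\mathcal R_\delta$. By condition 2, $f_{i,s}(x^{0,s})=0$ and $f_{i,s}(x^{i,s})>0$.

Now take $(i,s)\ne(j,s')$ with $1\le j\le i$. If $s'\ne s$, then follower $j$ is at $p$ in $x^{i,s}$, so $f_{j,s'}(x^{i,s})=0$ by condition 2 or 3. If $s'=s$, then $j<i$ and follower $i$ is at $p_s$ in $x^{j,s}$, so $f_{i,s}(x^{j,s})=0$. ∎

The bound is the product of the number of followers and the number of concessions, so it can be quadratic in the number of variables. Abstract fooling-set matrices of size quadratic in their rank were first constructed, in a different way, by Friesen et al. (2015).

To apply Lemma 2 to the Manhattan norm, we encode opinions by affine functions. Put
$$r=\lfloor\delta m\rfloor+1,\qquad d=m-r\ge0,\qquad H=\{-1,1\}^d.$$
For an affine function $g(s)=g_0+\sum_{k=1}^dg_ks_k$ on $H$, and for $s\in H$, let
$$J(g)=\big(\underbrace{g_0/r,\dots,g_0/r}_{r},\,g_1,\dots,g_d\big),\qquad \phi_s(u)=\frac1m\Big(\sum_{k=1}^ru_k+\sum_{k=1}^ds_ku_{r+k}\Big).$$
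Then $\phi_s\le\|\cdot\|$, $\phi_s(J(g))=g(s)/m$ and $\|J(g)\|=\max_H|g|/m$. Followers and anchors will be placed, respectively, at points
$$F(v)=\tfrac12\mathbf 1+J(\lambda v+\delta m/2),\qquad A(g)=\tfrac12\mathbf 1+J(\lambda g-\delta m/2).$$

Given finitely many functions, we take $\lambda>0$ small. Since $\delta m<r$, all these points then lie in $[0,1]^m$, and any two followers or any two anchors are within distance $\delta$. Moreover,
$$\phi_s(F(v)-A(g))=\delta-\frac\lambda m\big(g(s)-v(s)\big),\qquad \|F(v)-A(g)\|\le\delta\iff g\ge v\text{ on }H.\tag{3}$$

A *subcube* of $H$ is obtained by fixing some coordinates. The Hamming distance $\operatorname{dist}(\cdot,C)$ to a subcube $C$ is an affine function on $H$.

**Definition 5.** A *private system* consists of subcubes $C_1,\dots,C_N$ of $H$ and nonempty sets $S_a\subseteq C_a$ with two properties. No point of $S_a$ lies in $C_b$ for $b\ne a$. If $|S_a|>1$, each point of $S_a$ has a coordinate in which it differs from all the other points of $S_a$.

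**Proposition 2.** *If $H$ has a private system with $N<n$ subcubes, then $\operatorname{xc}(\mathcal R_\delta)\ge(n-N)\sum_a|S_a|$.*

*Proof.* Let $S$ be the union of the disjoint sets $S_a$, and put $a(s)=a$ for $s\in S_a$. Define $e_s(s')=(1+s_ks'_k)/2$, where $k$ is the coordinate that distinguishes $s$ in $S_a$. If $|S_a|=1$, take $e_s\equiv1$ instead. With $g^a=\operatorname{dist}(\cdot,C_a)$ and $v_s=1-\operatorname{dist}(\cdot,s)$, set
$$p=F(0),\qquad p_s=F(v_s),\qquad y_a=A(g^a),\qquad y'_s=A(g^{a(s)}+e_s).$$

The functions $g^{a(s)}+e_s$ and $g^b$, for $b\ne a(s)$, are nonnegative on $H$ and at least 1 at $s$. The function $v_s$ equals 1 at $s$ and is nonpositive elsewhere. Hence (3) gives condition 1 of Lemma 2. Condition 2 holds because $g^{a(s)}(s)=0$ and $e_s(s)=v_s(s)=1$. Condition 3 holds because $g^{a(s)}+e_s$ vanishes on $S_{a(s)}\setminus\{s\}$. Lemma 1 completes the proof. ∎

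To match both formulations at once, we need $\Omega(2^d)$ private points with $\Omega(d)$ of them in each subcube. We adapt the random centers that Ellis (2011) used to obtain one private point per subcube, and combine them with the codes of Graham and Sloane (1980).

**Lemma 3.** *For $d\ge2$, there is a private system with at least $2^d/(16d)$ subcubes and $|S_a|\ge(d+1)/10$ for every $a$.*

*Proof.* Let $k=\lfloor(d+1)/3\rfloor\ge(d+1)/5$. For $1\le i\le k$ we have $\binom d{i-1}\le\frac12\binom di$. Thus a Hamming ball of radius $k$ has $\nu\le2\binom dk$ points.

Classify the $k$-subsets of $\{1,\dots,d\}$ by their sum modulo $d$, and let $\mathcal T$ be a largest class. Then $|\mathcal T|\ge\binom dk/d$, and no two members of $\mathcal T$ share $k-1$ elements.

Declare each point of $H$ a *center* independently with probability $1/(4\nu)$. For a center $z$ and $T\in\mathcal T$, let $C_{z,T}$ consist of the points that agree with $z$ outside $T$. Its $k$ *candidates* are obtained from $z$ by reversing the coordinates in $T\setminus\{l\}$, for $l\in T$. The candidate indexed by $l$ differs from all the others in coordinate $l$.

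Call a candidate *safe* if no center other than $z$ is within distance $k$ of it. A safe candidate lies in no $C_{z',T'}$ with $z'\ne z$. It lies in no $C_{z,T'}$ with $T'\ne T$ either, since that would require $T\setminus\{l\}\subseteq T'$.

Given that $z$ is a center, each candidate is unsafe with probability at most $1/4$. By Markov's inequality, $C_{z,T}$ has at least $k/2$ safe candidates with probability at least $1/2$. The expected number of such pairs $(z,T)$ is therefore at least
$$\frac{2^d}{4\nu}\cdot\frac1d\binom dk\cdot\frac12\ge\frac{2^d}{16d}.$$
Fix an outcome with at least this many pairs, and keep their subcubes and safe candidates. ∎

**Theorem 1.** *Let $n\ge2$, $m\ge1$, $0<\delta<1$ and $D=m-\lfloor\delta m\rfloor$. Then*
$$\frac1{640}\min\{n2^D,\ n^2D\}\le\operatorname{xc}(\mathcal R_\delta)\le3\min\{n2^m,\ n^2m\}.$$
*In particular, $\operatorname{xc}(\mathcal R_\delta)=\Theta(\min\{n2^m,n^2m\})$ whenever $\delta<1/m$.*

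*Proof.* The upper bound is Proposition 1. Note that $D=d+1$. If $d\le1$, Proposition 2 with a single point gives $\operatorname{xc}(\mathcal R_\delta)\ge n-1$, which suffices.

If $d\ge2$, keep $N=\min\{\lfloor n/2\rfloor,\lceil2^d/(16d)\rceil\}$ of the subcubes in Lemma 3. Proposition 2 yields
$$\operatorname{xc}(\mathcal R_\delta)\ge\frac n2\cdot\frac{d+1}{10}\cdot\min\Big\{\frac n3,\frac{2^d}{16d}\Big\}\ge\min\Big\{\frac{n^2D}{60},\frac{n2^D}{640}\Big\}.\qquad∎$$

Let us interpret this result for a fixed $\delta$ and $n\to\infty$. Since $D\ge(1-\delta)m$, models of size $O(n)$ exist if and only if $m$ is bounded. Models of size $n^{1+o(1)}$ exist if and only if $m=o(\log n)$. If $m\ge2\log_2n/(1-\delta)$, then $2^D\ge n2^{D/2}\ge nD/2$, so the optimal size is $\Theta(n^2m)$.

The scalar reduction of García-Zamora et al. (2025) first sorts the initial opinions, so we also consider models that use this information. For permutations $\sigma=(\sigma^1,\dots,\sigma^m)$, let $\mathcal O_\sigma$ be the set of profiles with $x_{\sigma^k(1),k}\ge\dots\ge x_{\sigma^k(n),k}$ for every $k$.

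**Proposition 3.** *Suppose that $d\ge1$, $1\le N<n$ and $N\le\binom d{\lfloor d/2\rfloor}$. There is a $\sigma$ such that every polytope $P$ of profiles that returns the MCMC cost for all $o\in\mathcal O_\sigma$ satisfies*
$$\operatorname{xc}(P)\ge(n-N)N-(n-1)m.$$

*Proof.* Let $S=\{s^1,\dots,s^N\}\subseteq H$ consist of distinct points with exactly $\lfloor d/2\rfloor$ positive coordinates, and put $a(s^a)=a$. Define
$$g^a=2a\operatorname{dist}(\cdot,s^a),\qquad v^a(s)=1-\sum_{k:\,s^a_k=1}\frac{1-s_k}2.$$
Take $p=F(0)$, $p_{s^a}=F(v^a)$, $y_a=A(g^a)$ and $y'_{s^a}=A(g^a+1)$.

We have $v^a\le1$, and $v^a$ is positive only at points whose positive coordinates include those of $s^a$. No such point equals $s^b$ for $b\ne a$, so $g^b\ge v^a$ on $H$. By (3), conditions 1 and 2 of Lemma 2 hold. Condition 3 is void.

Next, we check that all the profiles $x^{i,s}$ lie in one set $\mathcal O_\sigma$.

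- In the first $r$ coordinates, all followers are above all anchors. The constant term of anchor $a$ is $ad$ or $ad+1$, which is nondecreasing in $a$. Along the followers, the constant term changes at most once, always from $0$ to $1-\lfloor d/2\rfloor/2$.
- In coordinate $r+k$, anchor $a$ has the fixed coefficient $-as^a_k$, of absolute value at least 1. The coefficients of the followers lie in $\{0,1/2\}$ and are nondecreasing in the index.

Hence $\operatorname{xc}(\mathcal R_\delta\cap\mathcal O_\sigma)\ge(n-N)N$. By (2), $P\cap\mathcal O_\sigma=\mathcal R_\delta\cap\mathcal O_\sigma$, and intersecting $P$ with $\mathcal O_\sigma$ takes $(n-1)m$ inequalities. ∎

For fixed $\delta$ and $m$ a large enough multiple of $\log n$, this bound is $(1/4-o(1))n^2$. For the Euclidean distance, the dimension does not need to grow at all.

**Theorem 2.** *Let $m\ge3$ and $0<\delta<1$, and define $\mathcal R_\delta$ with the norm $\|u\|=(\frac1m\sum_ku_k^2)^{1/2}$. Every conic model of $\mathcal R_\delta$ with cones of dimension at most $\ell$ has at least $\lfloor n^2/4\rfloor/\ell^2$ blocks. In every second-order cone model, the dimensions of the cones add up to at least $\lfloor n^2/4\rfloor/9$, where a linear inequality counts as dimension 1.*

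*Proof.* We use the inner product of this norm, for which $\mathbf 1$ is a unit vector. Let $N=\lfloor n/2\rfloor$. Since $m\ge3$, there are distinct unit vectors $w_1,\dots,w_N$ orthogonal to $\mathbf 1$. Choose $\gamma<1$ with $\langle w_a,w_b\rangle<\gamma$ for $a\ne b$. For a small $\theta>0$, put
$$u_a=\cos\theta\,\mathbf 1+\sin\theta\,w_a,\qquad v_a=\cos\theta\,w_a-\gamma\sin\theta\,\mathbf 1.$$
Then $\langle u_b,v_a\rangle=\sin\theta\cos\theta\,(\langle w_a,w_b\rangle-\gamma)$ is positive for $a=b$ and negative otherwise.

Let $p=\frac{1+\delta}2\mathbf 1$ and $y_a=p-\delta u_a$. For small $\theta$, these points are interior to $[0,1]^m$, and the $y_a$ are at pairwise distances less than $\delta$. Take $S=\{1,\dots,N\}$, $a(s)=s$, and
$$\phi_a=\langle u_a,\cdot\rangle,\qquad p_a=p+\lambda v_a,\qquad y'_a=y_a+\lambda v_a.$$
For small $\lambda>0$ and $b\ne a$, the signs above give
$$\|p-y'_a\|=\|\delta u_a-\lambda v_a\|<\delta,\qquad\|p_a-y_b\|=\|\delta u_b+\lambda v_a\|<\delta.$$
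Also $p-y_a=p_a-y'_a=\delta u_a$ for every $a$. Thus conditions 1 and 2 of Lemma 2 hold for small $\lambda$, and condition 3 is void. We obtain a fooling set with $(n-N)N=\lfloor n^2/4\rfloor$ pairs, and Lemma 1 proves the first claim.

The second claim follows with $\ell=3$, because a second-order cone of dimension $k$ has a conic model with at most $k$ cones of dimension at most 3 (Ben-Tal and Nemirovski, 2001). ∎

Hence, for each fixed $m\ge3$, writing one cone for each pair of DMs is optimal up to a constant factor.

## 5. Relationship between Mutual Consensus and smaller approximate models

The previous section shows that exact models can be large. A moderator might instead accept a region $P$ with $\mathcal R_\delta\subseteq P\subseteq\mathcal R_{\rho\delta}$ for some $\rho>1$. We return to the Manhattan norm and first note that the classical MCC model achieves $\rho=2$.

**Proposition 4.** *Let $\Phi$ be the arithmetic mean, and let $\mathcal R_\delta^\Phi$ be the set of profiles with $\|x_i-\Phi(x)\|\le\delta$ for all $i$. Then $\mathcal R_\delta\subseteq\mathcal R_\delta^\Phi\subseteq\mathcal R_{2\delta}$ and $\operatorname{xc}(\mathcal R^\Phi_\delta)\le n(4m+1)$.*

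*Proof.* The inclusions follow from the convexity of the norm and the triangle inequality. Each DM needs $2m+1$ inequalities for the distance to the mean and $2m$ bounds. ∎

Our aim is to prove that no smaller factor is possible with $o(n^2)$ inequalities. Random sign vectors are about half as far apart as two opposite ones, so a model with $\rho<2$ must exclude opposite opinions for every pair of DMs. We will show that a single inequality contributes only a bounded amount to this task, summed over all pairs.

The setting of nested regions follows Braun et al. (2015), and we test (1) with a linear functional as in Rothvoss (2017). Averaging slack functions over a planted random instance is an idea of Chan et al. (2016), and Fawzi (2021) used hypercontractivity against polyhedral approximations of the semidefinite cone. Opposite points among nearly orthogonal ones appear in the streaming lower bounds of Agarwal and Sharathkumar (2015). The additional ingredient here is to confine all the disagreement to a random set of assessments.

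For $f:\{-1,1\}^m\to\mathbb R$, let $\|f\|_p$ be its norm under the uniform measure, and write $f(s)=\sum_T\hat f(T)\prod_{k\in T}s_k$. We use the hypercontractive inequality of Bonami (1970); see O'Donnell (2014, Chapter 9):
$$\sum_T3^{-|T|}\hat f(T)^2\le\|f\|_{4/3}^2.\tag{4}$$

Throughout, $W\subseteq\{1,\dots,m\}$ contains each index independently with probability $q\in(0,1/4]$. We write $f_W$ for the average of $f$ over the coordinates outside $W$, so that $\|f_W\|_2^2=\sum_{T\subseteq W}\hat f(T)^2$. We also write $t_+=\max\{t,0\}$.

**Lemma 4.** *Let $f_1,\dots,f_n$ be nonnegative functions on $\{-1,1\}^m$. Put $M=\sum_i\|f_{i,W}\|_2^2$ and $V=\sum_i\operatorname{Var}(f_{i,W})$, which are functions of $W$. Then*
$$\mathbb E[VM]\le4q\Big(\sum_i\|f_i\|_{4/3}^2\Big)^2.$$

*Proof.* For $w\in[0,1]^m$, let $G(w)=\sum_i\sum_T\hat f_i(T)^2\prod_{k\in T}w_k$. Then $M=G(\mathbf 1_W)$ and $V=M-G(0)$. Therefore $\mathbb E[VM]$ is a polynomial in $q$ with nonnegative coefficients and no constant term, so it is at most $4q$ times its value at $q=1/4$. Since $V\le M$, by (4) it suffices to prove that
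$$\mathbb E\big[G(\mathbf 1_W)^2\big]\le G(\tfrac13,\dots,\tfrac13)^2\qquad\text{for }q=\tfrac14.\tag{5}$$

Fix $k$ and values $w_l\in[0,1]$ for $l\ne k$, and write $G=G_0+w_kG_1$. Let $\tilde f_i(s)$ be the expected value of $f_i$ when, independently, each coordinate $l\ne k$ of $s$ is kept with probability $\sqrt{w_l}$ and resampled otherwise. Write $\tilde f_i=u_i+s_kv_i$, where $u_i$ and $v_i$ do not depend on $s_k$. Parseval's identity gives $G_0=\sum_i\|u_i\|_2^2$ and $G_1=\sum_i\|v_i\|_2^2$.

Since $\tilde f_i\ge0$, we have $|v_i|\le u_i$, and hence $0\le G_1\le G_0$. Consequently,
$$\Big(G_0+\frac{G_1}3\Big)^2-\frac34G_0^2-\frac14(G_0+G_1)^2=\frac{G_1(6G_0-5G_1)}{36}\ge0.$$
So replacing the coordinates of $\mathbf 1_W$ by $1/3$, one at a time, never decreases the expectation of $G^2$. This proves (5). ∎

Now let $\tau_1,\dots,\tau_n$ be uniform in $\{-1,1\}^m$, independent of each other and of $W$. The next result limits how many DMs can each lower the expected value of one slack.

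**Lemma 5.** *Let $\beta\in[0,1]$ be a random variable determined by $W$ and the restrictions of $\tau_1,\dots,\tau_n$ to $W$. Put $B=\mathbb E\beta$, $B_i(s)=\mathbb E[\beta\mid\tau_i=s]$ and $g_i=(B-B_i)_+$. Then*
$$\Big(\sum_i\|g_i\|_4^2\Big)^2\le12qB^3.$$

*Proof.* Let $\Sigma=\sum_i\|g_i\|_4^2$. Put $f_i=g_i^3/\|g_i\|_4^2$, or $f_i=0$ if $g_i=0$. Then
$$f_i\ge0,\qquad\|f_i\|_{4/3}=\|g_i\|_4,\qquad\mathbb E_s\big[f_i(s)(B-B_i(s))\big]=\|g_i\|_4^2.$$
Define $\mu_i=\mathbb Ef_i$, $Y_i=\mu_i-f_{i,W}(\tau_i)$ and $Z=\sum_iY_i$. As $\beta$ ignores the coordinates outside $W$, we have $\mathbb E[\beta f_{i,W}(\tau_i)]=\mathbb E[\beta f_i(\tau_i)]$. Thus $\mathbb E[\beta Y_i]=\|g_i\|_4^2$. Hölder's inequality and $\beta^{4/3}\le\beta$ give
$$\Sigma=\mathbb E[\beta Z]\le B^{3/4}\big(\mathbb EZ_+^4\big)^{1/4}.\tag{6}$$

Condition on $W$, and write $\mathbb E'$ for the conditional expectation. The $Y_i$ are then independent and centered, with $Y_i\le\mu_i$. In the notation of Lemma 4, $\sum_i\mathbb E'Y_i^2=V$ and $V+\sum_i\mu_i^2=M$.

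Put $Z_i=Z-Y_i$. Every number between $Z_i$ and $Z$ is at most $Z_i+\mu_i$, so the mean value theorem gives
$$Y_i\big(Z_+^3-(Z_i)_+^3\big)\le3Y_i^2(Z_i+\mu_i)^2.$$
Since $\mathbb E'[Y_i(Z_i)_+^3]=0$ and $\mathbb E'(Z_i+\mu_i)^2\le V+\mu_i^2\le M$, we obtain
$$\mathbb E'Z_+^4=\sum_i\mathbb E'\big[Y_iZ_+^3\big]\le3\sum_i\mathbb E'\big[Y_i^2\big]\,\mathbb E'\big[(Z_i+\mu_i)^2\big]\le3VM.$$
Lemma 4 now yields $\mathbb EZ_+^4\le12q\Sigma^2$. By (6), $\Sigma^4\le12qB^3\Sigma^2$, and the claim follows. ∎

We can now prove the main result on approximate models.

**Theorem 3.** *Let $1\le\rho<2$, $\eta=(2-\rho)/10$ and $L=6\eta^{-2}\ln(n^2/\eta)$. Suppose that $0<\delta\le1/8$ and $m\ge4L$. Then every polytope $P$ with $\mathcal R_\delta\subseteq P\subseteq\mathcal R_{\rho\delta}$ satisfies*
$$\operatorname{xc}(P)\ge\frac{\eta^5}{18}\,n(n-1)\min\Big\{\frac1{2\delta},\frac mL\Big\}.$$

*Proof.* Take $q=\max\{2\delta,L/m\}\le1/4$.

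*A random profile.* For $i\ne j$, let $\Delta_{ij}$ count the indices $k\in W$ with $\tau_{ik}\ne\tau_{jk}$. It is binomial with parameters $m$ and $q/2$, also after conditioning on the value of any single $\tau_l$. Let $\mathcal G$ be the event that
$$(1-\eta)\frac{qm}2\le\Delta_{ij}\le(1+\eta)\frac{qm}2\qquad\forall i\ne j.$$
By Chernoff's bound, $\mathcal G$ fails with probability at most $n^2e^{-\eta^2qm/6}\le\eta$, with or without such conditioning.

Put $\lambda=\delta/((1+\eta)q)\le1/2$. Define $X_{ik}=\frac12+\lambda\tau_{ik}$ if $\mathcal G$ holds and $k\in W$, and $X_{ik}=\frac12$ otherwise. On $\mathcal G$,
$$\frac{1-\eta}{1+\eta}\,\delta\le\|X_i-X_j\|=\frac{2\lambda\Delta_{ij}}m\le\delta.$$
Hence $X\in\mathcal R_\delta\subseteq P$ always. Moreover, $X$ is determined by $W$ and the restrictions of the $\tau_i$ to $W$.

*A test for each pair.* For $i\ne j$ and $s\in\{-1,1\}^m$, the function
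$$f_{ijs}(x)=\rho-\frac1{\delta m}\sum_ks_k(x_{ik}-x_{jk})$$
is nonnegative on $P$ and at most 3 on $\mathcal R_\delta$. By the symmetry between $i$ and $j$, $\mathbb Ef_{ijs}(X)=\rho$.

If $\tau_i=s$ or $\tau_j=-s$, then $f_{ijs}(X)=\rho-\|X_i-X_j\|/\delta$. Conditionally on either one of these events, its expectation is therefore at most
$$\rho-\frac{(1-\eta)^2}{1+\eta}\le\rho-1+3\eta.$$
For a random variable $\beta$, define
$$\Lambda_{ijs}(\beta)=(1-\eta)\,\mathbb E\beta-\mathbb E[\beta\mid\tau_i=s]-\mathbb E[\beta\mid\tau_j=-s].$$
The preceding estimates give
$$\Lambda_{ijs}\big(f_{ijs}(X)\big)\ge2-\rho-\eta\rho-6\eta\ge2\eta.$$

Consider a linear model of $P$ of size $K$, and its slacks $\beta_t=\beta_t(X)$. Discard those that vanish identically, and rescale the others to have maximum 1 over the finitely many values of $X$. In the representation (1) of $f_{ijs}$, each remaining coefficient is then at most 3. Since $\Lambda_{ijs}$ is linear and $\Lambda_{ijs}(1)<0$,
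$$2\eta\le3\sum_t\Lambda_{ijs}(\beta_t)_+\qquad\forall i\ne j,\ \forall s.\tag{7}$$

*The contribution of one inequality.* Fix $t$, and use the notation of Lemma 5 for $\beta=\beta_t$. Here $B>0$, and
$$\Lambda_{ijs}(\beta)=(1-\eta)B-B_i(s)-B_j(-s)\le B.$$
If this number is positive, both $g_i(s)$ and $g_j(-s)$ exceed $\eta B$. Therefore
$$\Lambda_{ijs}(\beta)_+\le\frac{g_i(s)^2\,g_j(-s)^2}{\eta^4B^3}.$$
Average over a uniform $s$ and sum over the ordered pairs. The Cauchy–Schwarz inequality and Lemma 5 give
$$\sum_{i\ne j}\mathbb E_s\,\Lambda_{ijs}(\beta)_+\le\frac{\big(\sum_i\|g_i\|_4^2\big)^2}{\eta^4B^3}\le\frac{12q}{\eta^4}.$$
Combining this with (7), we conclude that $2\eta\,n(n-1)\le36qK/\eta^4$, which is the stated bound. ∎

Let us restate the theorem in terms of cost intervals like those of García-Zamora et al. (2025).

**Corollary 1.** *For each $\rho\in[1,2)$, there are constants $c_\rho,C_\rho>0$ with the following property. Let $\delta\le1/8$ and $m\ge C_\rho\ln n$, and fix positive costs. Suppose that a polytope $P$ of profiles satisfies*
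$$\min_{\mathcal R_{\rho\delta}}\xi_c^o\ \le\ \min_P\xi_c^o\ \le\ \min_{\mathcal R_\delta}\xi_c^o\qquad\text{for every profile }o.$$
*Then $\operatorname{xc}(P)\ge c_\rho n^2$. If also $\delta\le(\ln n)/m$, then $\operatorname{xc}(P)\ge c_\rho n^2m/\ln n$.*

*Proof.* By (2), the hypothesis implies $\mathcal R_\delta\subseteq P\subseteq\mathcal R_{\rho\delta}$. In Theorem 3, $L=O_\rho(\ln n)$ and the minimum is at least 4. If $\delta\le(\ln n)/m$, the minimum equals $m/L$. ∎

For fixed $\delta\le1/8$ and $m=\lceil C_\rho\ln n\rceil$, the required size thus rises from $O(n\log n)$ at factor 2 to $\Omega(n^2)$ at factor $\rho$. Under the hypotheses of Theorem 3, the bound also applies to the region $\kappa'\le\delta$ of any consensus measure satisfying $\kappa/\rho\le\kappa'\le\kappa$, whatever aggregation operator it uses.

## 6. Examples

The constants in Theorem 3 have not been optimized, and its interest is asymptotic. In contrast, the construction of Section 4 is informative at ordinary sizes.

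**Example 1.** Let $m=2$ and $\delta=0.25$, so that $r=d=1$. Take the private system formed by the points $+1$ and $-1$, with $\lambda=0.2$. We obtain
$$p=(0.75,\,0.5),\quad p_\pm=(0.85,\,0.5\pm0.1),\quad y_\pm=(0.35,\,0.5\mp0.1),\quad y'_\pm=(0.55,\,0.5\mp0.1).$$

Both anchors start at distance $0.25$ from $p$. When one of them moves from $y_+$ to $y'_+$, its distance to $p$ falls to $0.15$. A follower who then moves to $p_+$ is again at distance $0.25$ from both anchors. For $n\ge3$, Proposition 2 gives $2(n-2)$ necessary inequalities.

**Example 2.** Suppose that $n=500$ DMs give reciprocal fuzzy preference relations on seven alternatives, with no consistency constraints, so that $m=21$. Let $\delta=0.1$, which gives $r=3$ and $d=18$. Choose 250 disjoint subcubes by fixing the first eight coordinates. In each of them, take the ten points with exactly one negative free coordinate.

This is a private system, so every exact linear model has at least $250\cdot250\cdot10$ inequalities. Table 1 shows that no reformulation can reduce the pairwise model by a factor of nine.

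*Table 1. Number of inequalities in Example 2.*

| Model | Guarantee | Inequalities |
|---|---|---|
| Pairwise model (Proposition 1) | exact | 5,385,250 |
| Any linear model (Proposition 2) | exact | at least 625,000 |
| Classical MCC (Proposition 4) | factor 2 | 42,500 |

## 7. Conclusions

We have shown that the linear-size formulation of mutual consensus depends on the opinions having low dimension. For the Manhattan distance, the better of the range model and the pairwise model is optimal up to a constant factor in the worst case over the threshold. For the Euclidean distance, second-order cone models are quadratic from dimension three onward.

The relationship with classical MCC also changes. For scalar opinions, mutual consensus is a small model that can be used to approximate MCC. For Manhattan opinions with $m$ a large multiple of $\log n$ and $\delta\le1/8$, MCC with the arithmetic mean is the small model, and any fixed improvement of its factor 2 requires quadratically many linear inequalities.

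Our bounds concern the size of formulations, and they do not exclude fast methods that generate constraints for a given instance. Several questions remain open. The bounds in Theorem 1 differ exponentially in $m$ when $\delta$ is fixed and $m$ is small compared with $\log n$. Theorem 2 does not cover the Euclidean plane. Finally, we do not know whether Theorem 3 extends to all $\delta<1/2$, or whether its bound can be raised to $\Omega(n^2m)$.
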